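# The Phase Diagram of Pivotal Linear Discriminant Analysis in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the error of PANDA, the pivotal estimator of a sparse discriminant direction, depends on its two tuning parameters $\lambda$ and $c$. We determine its worst-case loss at every pair $(\lambda,c)$, up to logarithmic factors in general and up to constants when $\lambda$ exceeds an explicit critical value. The parameter $c$ acts as a budget on the number of selected variables. With the tuning prescribed by the existing theory, PANDA is rate optimal only if $n\gtrsim s^2\log p$, and it is inconsistent if $n\lesssim s^{3/2}\log p$, even for identity covariance. A large penalty, which need not be quadratic, gives the optimal rate once $n\gtrsim s\log p$, however large the unknown signal-to-noise ratio is. A moderate penalty keeps the estimator consistent when $\lambda$ is far below the noise level.

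## 1. Introduction

We study the classification of a new observation $Z\in\mathbb R^p$, given $n$ samples from each of the Gaussian classes $N(\mu^{(0)},\Sigma)$ and $N(\mu^{(1)},\Sigma)$. Write $\mu_d=\mu^{(1)}-\mu^{(0)}$, $\mu_m=(\mu^{(0)}+\mu^{(1)})/2$ and $\beta^*=\Sigma^{-1}\mu_d$. With equal priors, the Bayes rule is $\mathbb 1\{\beta^{*\top}(Z-\mu_m)>0\}$. Its misclassification rate is $\mathcal R^*=\Phi(-\Delta/2)$, where $\Delta^2=\beta^{*\top}\Sigma\beta^*$.

When $p$ exceeds $n$, this rule can be learned only under structural assumptions. One line of work regularizes $\mu_d$ and $\Sigma$ separately (Bickel and Levina, 2004; Shao et al., 2011). Another assumes that $\beta^*$ has at most $s$ nonzero entries and estimates it directly (Cai and Liu, 2011; Mai et al., 2012). In the second approach, the right amount of regularization depends on the unknown $\Delta$. The AdaLDA method of Cai and Zhang (2019) estimates $\Delta$ in a preliminary stage. The PANDA method of Fang et al. (2023) instead solves a single convex program,
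$$
(\hat\beta,\hat\tau)\in\mathop{\arg\min}_{\beta,\tau}\ \|\beta\|_1+c\tau^2\quad\text{subject to}\quad\|\hat\Sigma\beta-\hat\mu_d\|_\infty\le\lambda\hat\sigma_{\max}(\tau+1),\quad\sqrt{\beta^\top\hat\Sigma\beta}\le\tau. \tag{1}
$$
Here $\hat\mu_d$ is the difference of the sample means, $\hat\Sigma$ is the pooled covariance matrix, and $\hat\sigma_{\max}^2=\max_j\hat\Sigma_{jj}$. We call the second constraint the *cone constraint*. It relaxes an equality, and the penalty $c\tau^2$ is there to control the relaxation.

The theory and the experiments of Fang et al. (2023) concern different tunings. Their theory takes $\lambda=20\sqrt{\log p/n}$ and a small $c$, and their proof needs $c\lesssim1/\|\mu_d\|_\infty$. Their experiments use $c=20$, find no harm in increasing $c$, and select $\lambda$ close to $\sqrt{\log p/n}$. This raises a question: *for which pairs $(\lambda,c)$ does PANDA work, and how large is its error at the others?*

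In this paper, we answer the question for all $\lambda,c>0$. Define
$$
\lambda_*=\frac{\sqrt{\Delta^2+4}}{\Delta+1}\sqrt{\frac{\log p}{n}},\qquad\vartheta=\frac{\lambda}{\lambda_*},\qquad K=\frac{c\Delta\lambda_*}{\lambda^2},\qquad N=p^{1-\vartheta^2}. \tag{2}
$$
Up to powers of $\log p$, the worst-case loss of PANDA is $\min\{1,\psi/n\}$, where
$$
\psi=s(1+\vartheta^2)+\frac{s^3}{K^2}+\min\{K,N\}. \tag{3}
$$
The terms $s(1+\vartheta^2)$ and $N$ have counterparts in the theory of the Lasso. The two occurrences of $K$ come from the relaxation. The first is its cost, and it makes the prescribed tuning inconsistent at sample sizes where the problem is easy. The second is a benefit: it caps the damage done by a small $\lambda$. The same analysis gives a tuning that is rate optimal under a weaker sample size condition than those established for PANDA or AdaLDA.

**Paper Organization.** Section 2 fixes the setting and recalls the existing guarantees. Section 3 explains the quantities in (2). Section 4 states the main results, and Section 5 treats weak sparsity and other penalties. Section 6 proves the theorems, and Section 7 discusses related work. The lemmas are proved in the appendix.

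**Notations.** We write $L=\log p$, $\|v\|_A=\sqrt{v^\top Av}$ and $\sigma^2=\max_j\Sigma_{jj}$, and $e_j$ is the $j$-th basis vector. The constant $C$ may change from line to line. It, and the constants implied by $\lesssim$ and $\asymp$, depend only on the numbers $M$ and $\eta$ introduced below, unless stated otherwise.

## 2. Background

### 2.1 Problem Setup

We normalize $\hat\Sigma$ by its degrees of freedom $m=2n-2$. If (1) has several solutions, we allow any measurable choice based on $(\hat\mu_d,\hat\Sigma)$. A linear rule depends on $\beta$ only through its direction, so we use the loss
$$
\ell(\beta)=\Delta^{-2}\min_{a\ge0}\|a\beta-\beta^*\|_\Sigma^2\in[0,1].
$$
Since $\ell(\beta)\le\lambda_{\max}(\Sigma)\|\beta-\beta^*\|_2^2/\Delta^2$, a lower bound on $\ell$ is also a lower bound on the estimation error.

This loss also determines the misclassification rate $\mathcal R(\hat\beta)$ of the rule $\mathbb 1\{\hat\beta^\top(Z-\hat\mu_m)>0\}$. The sample midpoint $\hat\mu_m\sim N(\mu_m,\Sigma/(2n))$ is independent of $\hat\beta$. Hence
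$$
\mathbb E[\mathcal R(\hat\beta)\mid\hat\beta]=\Phi\left(-\frac\Delta2\sqrt{\frac{1-\ell(\hat\beta)}{1+1/(2n)}}\right)
$$
if $\ell(\hat\beta)<1$, and the left side is at least $1/2$ otherwise. For fixed $\Delta$, the expected excess misclassification rate is therefore of order $\mathbb E\ell(\hat\beta)+1/n$.

### 2.2 The Existing Guarantees

Fang et al. (2023) analyze (1) with
$$
\lambda=20\sqrt{L/n},\qquad c=\frac{1}{8\big(\|\hat\mu_d\|_\infty+4\hat\sigma_{\max}\sqrt{L/n}\big)}. \tag{4}
$$
Suppose that $\Sigma$ is well conditioned and $\|\mu_d\|_\infty$ is bounded below. They obtain $\|\hat\beta-\beta^*\|_2^2\lesssim(1+\Delta)^2sL/n$ when $n\gtrsim\Delta^2s^2L$. They replace $s^2$ by $s$ under the additional hypothesis that the cone constraint is active at the solution.

Cai and Zhang (2019) prove the same rate for AdaLDA when $\Delta^2sL/n\to0$. Fan et al. (2019) need only $n\gtrsim sL$ for a Lasso-type estimator, but their tuning uses the size of $\Delta$.

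## 3. The Roles of the Two Tuning Parameters

We begin with an informal account of (2), on which no proof relies. The entries of the score $\xi=\hat\mu_d-\hat\Sigma\beta^*$ have standard deviations up to about
$$
\nu=\sigma\sqrt{(\Delta^2+4)/(2n)}.
$$
The corresponding universal threshold, and the threshold that PANDA would use if $\hat\tau=\Delta$, are
$$
t_*=\nu\sqrt{2L}=\sigma\lambda_*(\Delta+1),\qquad t_0=\sigma\lambda(\Delta+1)=\vartheta t_*.
$$
Thus about $N$ noise coordinates exceed $t_0$.

If $\hat\Sigma$ were the identity, (1) would soft-threshold at level $\lambda(\tau+1)$. With $k$ selected variables, increasing $\tau$ lowers $\|\beta\|_1$ at rate $k\lambda$ and raises the penalty at rate $2c\tau$. The program therefore increases $\tau$ until $k\le2c\tau/\lambda$, leaving the cone constraint slack if necessary. For $\lambda\lesssim\lambda_*$ and thresholds of order $t_*$, this bound on $k$ is of order $K$. So $K$ is a budget. A budget below $s$ shrinks the signal, and a budget below $N$ suppresses false discoveries.

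The rigorous analysis compares $\hat\beta$ with a Lasso solution at the same threshold. Set $w=\lambda\hat\sigma_{\max}$ and $\hat t=w(\hat\tau+1)$. For $t>0$, let
$$
D(t)=\{\beta:\|\hat\Sigma\beta-\hat\mu_d\|_\infty\le t\},\qquad Q_t(b)=\tfrac12\|b\|_{\hat\Sigma}^2-\hat\mu_d^\top b+t\|b\|_1.
$$
The next lemma is the Lasso duality of Osborne et al. (2000) in our setting.

**Lemma 1.** *$Q_t$ has a minimizer if and only if $D(t)$ is nonempty. Every minimizer $b_t$ lies in $D(t)$ and satisfies $\|b_t\|_{\hat\Sigma}\le\|\beta\|_{\hat\Sigma}$ for all $\beta\in D(t)$.*

The Lasso thus minimizes the same norm that appears in the cone constraint. For every $t\ge\hat t$ we have $\|b_t\|_{\hat\Sigma}\le\hat\tau$, so $(b_t,t/w-1)$ is feasible in (1). Hence
$$
\|\hat\beta\|_1+c\hat\tau^2\le\|b_t\|_1+c(t/w-1)^2,\qquad\text{and in particular}\qquad\|\hat\beta\|_1\le\|b_{\hat t}\|_1. \tag{5}
$$
The second inequality does not involve the penalty, and it does not require $\beta^*$ to be feasible. This gives access to large $c$ and small $\lambda$.

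## 4. Statistical Properties

We work under two assumptions.

**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[M^{-1},M]$ for a fixed $M>1$, and $\Delta\ge1$.

**Assumption 2.** We have $s\ge2$ and $p\ge n\ge C_0sL$ for a sufficiently large constant $C_0$.

No upper bound on $\Delta$ is imposed. Let $\Theta(s,\Delta)$ be the set of parameters satisfying Assumption 1 with $\|\beta^*\|_0\le s$ and $\|\beta^*\|_\Sigma=\Delta$. Define
$$
\mathcal W(\lambda,c)=\sup_{\Theta(s,\Delta)}\mathbb E\,\ell(\hat\beta).
$$
As a benchmark, every estimator has worst-case loss at least of order $s\log(ep/s)/n$ (Lemma 5).

**Theorem 1 (Phase Diagram).** *Under Assumptions 1 and 2, for all $\lambda>0$ and $c>0$, with $\psi$ as in (3),*
$$
L^{-7}\min\{1,\psi/n\}\ \lesssim\ \mathcal W(\lambda,c)\ \lesssim\ L^{6}\min\{1,\psi/n\}.
$$

When $p$ grows polynomially in $n$, this gives the exact exponent of the loss for every tuning. For $\lambda\lesssim\lambda_*$ there are four regimes. The table omits logarithms and the truncation at one.

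| Budget | Threshold | Loss |
|---|---|---|
| $K\ll s$ | any | $s^3/(K^2n)$ |
| $K\asymp s$ | any | $s/n$ |
| $K\gg s$ | $N\lesssim s$ | $s/n$ |
| $K\gg s$ | $N\gg s$ | $\min\{K,N\}/n$ |

The boundary $N=s$ is at $\lambda=\lambda_*\sqrt{\log(p/s)/L}$. Above it, the logarithmic gap can be closed, and we can say when the relaxation is tight.

**Theorem 2 (Exact Rate).** *Fix $\eta\in(0,1)$. Suppose that Assumptions 1 and 2 hold, $s\le p^{1-\eta}$, and $\vartheta^2L\ge(1+\eta)\log(ep/s)$. Then for all $c>0$,*
$$
\mathcal W(\lambda,c)\asymp\min\left\{1,\ s\lambda^2+\frac{s^3\lambda^4}{c^2\Delta^2}\right\}.
$$
*Moreover, there is a constant $C_2$ such that the following hold when $s\lambda^2\le1/C_2$.*

*(i) If $c\ge C_2s\lambda/\Delta$, then at every parameter in $\Theta(s,\Delta)$ the cone constraint is active with probability at least $1-C/p$.*

*(ii) If $c\le s\lambda/(C_2\Delta)$, then at some parameter in $\Theta(s,\Delta)$ with $\Sigma=I_p$ it is inactive with probability at least $1-C/p$.*

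In this range of $\lambda$, therefore, $c$ cannot be too large. It can be too small, and the value in (4) is an example.

**Corollary 1 (The Prescribed Tuning).** *Under Assumptions 1 and 2, with $s\le p^{1-\eta}$, PANDA tuned as in (4) satisfies*
$$
\sup_{\Theta(s,\Delta)}\mathbb E\,\ell(\hat\beta)\asymp\min\left\{1,\ \frac{sL}{n}+\frac{s^3L^2}{n^2}\right\}.
$$

So this tuning attains the rate $sL/n$ exactly when $n\gtrsim s^2L$, as long as $sL/n\to0$. It is uniformly consistent exactly when $n\gg s^{3/2}L$. This does not contradict the bounds recalled in Section 2.2. It shows that the factor $s^2$ in the unconditional bound is necessary, and that the hypothesis of an active constraint cannot be dropped from the other.

We next turn to small $\lambda$, where a finite budget is useful.

**Theorem 3 (Small $\lambda$).** *Under Assumptions 1 and 2, for all $0<\lambda\le\lambda_*$ and $c>0$,*
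$$
\mathcal W(\lambda,c)\lesssim\frac Ln\left(K+\frac{s^3}{K^2}\right).
$$

If $K\asymp s$, the rate is $sL/n$ however small $\lambda$ is. Even without knowledge of $s$, a constant $c$ gives protection. Let $\Delta$, $c$ and $\vartheta\in(0,1]$ be fixed, and let $s\le\sqrt{n/L}$. Then $K\asymp\sqrt{n/L}$ and the loss is $O(\sqrt{L/n})$. In contrast, if $p=n^2$, $\vartheta^2\le1/2$ and $c$ is so large that $K\ge n$, Theorem 1 excludes every polynomial rate.

**Remark.** For all $\Delta\ge1$, the ratio $\lambda_*/\sqrt{L/n}$ lies between $2/\sqrt5\approx0.89$ and $\sqrt5/2\approx1.12$. This agrees with Figure 3 of Fang et al. (2023), where the selected value of $\lambda/\sqrt{L/n}$ stays near one as $\Delta$ varies. Theorem 2 agrees with their Table 1, where the error decreases in $c$ and then levels off.

## 5. Extension to Weak Sparsity and Other Penalties

Fang et al. (2023) argue that the penalty must be quadratic for the tuning to be free of $\Delta$. This requirement comes from their method of proof. The second inequality in (5) holds for every penalty, and any sufficiently steep convex one works.

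**Theorem 4 (Large Penalties).** *Let $\lambda=2\sqrt{L/n}$. Replace $c\tau^2$ in (1) by a convex function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and $f(1/2)\ge1/\lambda$. Suppose that Assumption 1 holds, $p\ge n$, and $\sum_j|\beta_j^*|^q\le R$ for some $q\in[0,1)$, where $0^0=0$. If*
$$
\rho:=R\Delta^{-q}(L/n)^{1-q/2}\le1/C_0,
$$
*then with probability at least $1-C/p$ the cone constraint is active and*
$$
\|\hat\beta-\beta^*\|_2^2+(\hat\tau-\Delta)^2\lesssim\Delta^2\rho=R\left(\frac{\Delta^2L}{n}\right)^{1-q/2}.
$$

Both $f(\tau)=4\tau^2/\lambda$ and $f(\tau)=2\tau/\lambda$ qualify, and they depend only on $n$ and $p$. For $q=0$ and $R=s$, the rate $\Delta^2sL/n$ holds under $n\gtrsim sL$. This removes a factor $\Delta^2$ from the condition for AdaLDA and a factor $\Delta^2s$ from the unconditional one for PANDA. For $q>0$, the squared error bound is also smaller than that of Fang et al. (2023), by a factor $\Delta^q$. Unlike them, we do not track the dependence on $M$.

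## 6. Proofs of the Main Results

Let $\delta=\hat\beta-\beta^*$, $\tau^*=\|\beta^*\|_{\hat\Sigma}$ and $\omega=A\sqrt{L/n}$, where $A$ is a large absolute constant. By enlarging $C_0$, we may take $\omega$ small and $L$ large. For $u\ge0$, let
$$
d(u)^2=\sum_j(|\xi_j|-u)_+^2,\qquad\text{so that}\qquad\xi^\top v\le u\|v\|_1+d(u)\|v\|_2\quad\text{for all }v. \tag{6}
$$

### 6.1 Proof of Theorem 1

We first collect the probabilistic facts that we need.

**Lemma 2.** *Let Assumption 1 hold, let $p\ge n\ge CL$, and fix $x\ge0$. With probability at least $1-C/p$:*

*(a) $\|v\|_2\lesssim\|v\|_{\hat\Sigma}+\sqrt{L/n}\,\|v\|_1$ for all $v$;*

*(b) $\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\omega\sigma^2$, $\|\hat\mu_d-\mu_d\|_\infty\le\omega\sigma$ and $|\tau^*/\Delta-1|\le\omega$;*

*(c) $\|\xi\|_\infty\lesssim t_*$;*

*(d) $d((1+\omega)\nu x)^2\lesssim\nu^2(L+pe^{-x^2/2})$.*

We work on this event. Its complement adds at most $C/n$ to the expected loss, which all our upper bounds absorb. Part (b) gives
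$$
|w/(\lambda\sigma)-1|\le\omega,\qquad c/w^2\asymp K/t_*. \tag{7}
$$

**Upper bound.** Let $\kappa_0>0$ be a sufficiently small constant. For $t_1>0$, $k\ge1$ and $0<\varepsilon\le1/10$, call $(t_1,k,\varepsilon)$ *admissible* if
$$
\sum_j\min\{1,|\beta_j^*|/t_1\}\le k,\qquad d((1-\varepsilon)t_1)^2\le kt_1^2,\qquad kL/n\le\kappa_0\varepsilon^2. \tag{8}
$$
These conditions persist when $t_1$ increases. The last one implies $\omega\le A\sqrt{\kappa_0}\,\varepsilon\le\varepsilon$. The next two lemmas are deterministic consequences of Lemma 2(a,b).

**Lemma 3.** *Let $(t_1,k,\varepsilon)$ be admissible and $t\ge t_1$.*

*(i) $b_t$ exists, $\|b_t-\beta^*\|_{\hat\Sigma}\lesssim\sqrt k\,t$, and $\|b_t-\beta^*\|_1\lesssim kt/\varepsilon$.*

*(ii) Every $\beta\in D(t)$ with $\|\beta\|_1\le\|b_t\|_1$ satisfies*
$$
\|\beta-\beta^*\|_2^2+\|\beta-\beta^*\|_{\hat\Sigma}^2\lesssim kt^2/\varepsilon,\qquad\|\beta-\beta^*\|_1\lesssim kt/\varepsilon.
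$$

**Lemma 4.** *Consider (1) with a convex penalty $f\ge0$ such that $f(0)=0$. Suppose that $((1-\varepsilon)t_0,k,\varepsilon)$ is admissible and $k\lambda^2\le\kappa_0\varepsilon^2$. Then*
$$
\hat\tau\ge\Delta/2,\qquad\|\delta\|_2^2+\|\delta\|_{\hat\Sigma}^2\lesssim k\lambda^2\hat\tau^2/\varepsilon.
$$
*If the cone constraint is active, then $\hat\tau\lesssim\Delta$. Otherwise $f(\hat\tau)/\hat\tau\lesssim k\lambda/\varepsilon^2$.*

For $f(\tau)=c\tau^2$, Lemma 4 gives $\hat\tau\lesssim\Delta+k\lambda/(c\varepsilon^2)$, and hence
$$
\ell(\hat\beta)\lesssim\frac{k\lambda^2}{\varepsilon}+\frac{k^3\lambda^4}{\varepsilon^5c^2\Delta^2}\asymp\frac Ln\left(\frac{k\vartheta^2}{\varepsilon}+\frac{k^3}{\varepsilon^5K^2}\right). \tag{9}
$$
To choose $k$, apply Lemma 2(d) with $x=(1-3\varepsilon)\vartheta\sqrt{2L}$. When $\omega\le\varepsilon$, we have $(1+\omega)\nu x\le(1-\varepsilon)^2t_0$. The first two conditions in (8) then hold at $t_1=(1-\varepsilon)t_0$ provided that
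$$
k\ge s+C\,\frac{L+p^{1-(1-3\varepsilon)^2\vartheta^2}}{\vartheta^2L}. \tag{10}
$$

Since $\ell\le1$, we may assume $\psi\le n/L^6$. If $\vartheta\le1$ and $K\le N$, the bound follows from Theorem 3, which is proved independently in Section 6.3. In the remaining case $N\le\max\{1,K\}$. Then $N\le\psi\le p/e$, so $\vartheta^2L\ge1$.

Take $\varepsilon=1/L$. The power of $p$ in (10) is at most $Ne^{6\vartheta^2}\lesssim N$ if $\vartheta\le2$, and at most one if $\vartheta>2$. Also $\vartheta^{-2}\le2+N$, because $\vartheta^2<1/2$ implies $N>\sqrt p\ge L\ge\vartheta^{-2}$. Thus $k=C(s+N)$ satisfies (10).

The inequality $N\vartheta^2\le N+1$ gives $k(1+\vartheta^2)\lesssim\psi$. Consequently $k(L/n+\lambda^2)\lesssim L^{-5}$, and Lemma 4 applies. Finally, $N\le\max\{1,K\}$ gives $k^3/K^2\lesssim s^3/K^2+N\lesssim\psi$. By (9), $\ell(\hat\beta)\lesssim L^6\psi/n$.

**Lower bound.** We use three constructions. The first is a standard minimax bound; Fan et al. (2019) prove its analogue for the $\ell_2$ error.

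**Lemma 5.** *Every estimator $\tilde\beta$ satisfies $\sup_{\Theta(s,\Delta)}\mathbb E\ell(\tilde\beta)\gtrsim s\log(ep/s)/n$.*

The other two are specific to (1). They describe the shrinkage of the signal and the false discoveries.

**Lemma 6.** *Let $T=\max\{\lambda\Delta,s\lambda^2/c\}$, and suppose that $T\ge C_1t_*$ for a large constant $C_1$. There is a parameter in $\Theta(s,\Delta)$, with $\Sigma=I_p$ and $\|\mu_d\|_\infty\ge\Delta/2$, at which the following holds on the event of Lemma 2(b). For every penalty coefficient $c'\in(0,c]$, every solution of (1) satisfies*
$$
\ell(\hat\beta)\gtrsim\min\{1,sT^2/\Delta^2\}.
$$

**Lemma 7.** *Let $k=\kappa_1\min\{K,N,n\}/L^3$ for a small constant $\kappa_1>0$, and suppose that $k\ge L$. If $\Sigma=I_p$ and $\mu_d=\Delta e_1$, then $\ell(\hat\beta)\gtrsim k/(nL^4)$ with probability at least $1/2$.*

Put
$$
B=\frac{sT^2}{\Delta^2}\asymp s\lambda^2+\frac{s^3\lambda^4}{c^2\Delta^2}\asymp\frac Ln\left(s\vartheta^2+\frac{s^3}{K^2}\right). \tag{11}
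$$
Lemma 5 gives $\mathcal W\gtrsim s/n$. If $T\ge C_1t_*$, Lemma 6 gives $\mathcal W\gtrsim\min\{1,B\}$. Otherwise $B\lesssim sL/n$, so $\mathcal W\gtrsim B/L$.

Lemma 7 gives $\mathcal W\gtrsim\min\{K,N,n\}/(nL^7)$ when $k\ge L$. When $k<L$, the same bound follows from $\mathcal W\gtrsim1/n$. Together these bounds cover every term of $\psi$. ∎

### 6.2 Proofs of Theorem 2 and Corollary 1

**The rate.** Choose a constant $\varepsilon\le1/10$ with $(1-3\varepsilon)^2(1+\eta)\ge1$. The power of $p$ in (10) is then at most $s$. Since $\vartheta^2L\ge\log(ep/s)\ge1$ and $L\le s\log(ep/s)$, we may take $k=Cs$. If $s\lambda^2$ is below a small constant, the upper bound follows from (9). Otherwise it follows from $\ell\le1$.

The lower bound follows from Lemma 6 and (11) if $T\ge C_1t_*$. If $T<C_1t_*$, then $B\lesssim sL/n\lesssim s\log(ep/s)/n$, and Lemma 5 applies.

**The cone constraint.** If it is inactive, Lemma 4 gives $\Delta/2\le\hat\tau\lesssim s\lambda/c$. This proves (i). In case (ii), $T\ge C_2\lambda\Delta\ge C_1t_*$ for large $C_2$, because $\vartheta^2\ge\eta$. At the parameter of Lemma 6,
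$$
\ell(\hat\beta)\gtrsim\min\{1,C_2^2s\lambda^2\}\ge C_2s\lambda^2.
$$
An active constraint would give $\ell(\hat\beta)\lesssim s\lambda^2$ by Lemma 4. For large $C_2$ these bounds are incompatible.

**The prescribed tuning.** In (4) we have $\vartheta\ge17$, so the condition on $\vartheta$ holds. On the event of Lemma 2(b), the random coefficient in (4) satisfies $c\gtrsim1/\Delta$, since $\|\mu_d\|_\infty\le\sqrt M\Delta$. The bound (9) holds for all $c$ on one event, so it gives the upper bound.

For the lower bound, define $T$ with the coefficient $1/\Delta$. At the parameter of Lemma 6, the random coefficient is at most $1/\Delta$ on the same event, so it is covered by that lemma. The two cases for $T$ are then handled as above. ∎

### 6.3 Proof of Theorem 3

We may assume $KL\le n$. Since $\lambda\le\lambda_*$, the level $t=\max\{\|\xi\|_\infty,w(1+\tau^*)\}$ satisfies $t\lesssim t_*$. The pair $(\beta^*,t/w-1)$ is feasible. By optimality, the sparsity of $\beta^*$ and (7),
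$$
\|\delta\|_1+c\hat\tau^2\le H:=2\sqrt s\,\|\delta\|_2+CKt_*.
$$
As $w\lesssim t_*$ and $H\gtrsim Kt_*$, it follows that $\hat t+\|\xi\|_\infty\lesssim(t_*H/K)^{1/2}$. Therefore
$$
\|\delta\|_{\hat\Sigma}^2\le(\hat t+\|\xi\|_\infty)\|\delta\|_1\lesssim(t_*/K)^{1/2}H^{3/2}. \tag{12}
$$
Applying Lemma 2(a) to $\|\delta\|_2$ in the definition of $H$ gives
$$
H\lesssim Kt_*+\sqrt s\,(t_*/K)^{1/4}H^{3/4}+\sqrt{sL/n}\,H.
$$
The last term is absorbed by Assumption 2, so $H\lesssim t_*(K+s^2/K)$. By (12), $\|\delta\|_{\hat\Sigma}^2\lesssim t_*^2(K+s^3/K^2)$. A second use of Lemma 2(a) gives
$$
\|\delta\|_2\lesssim\|\delta\|_{\hat\Sigma}+\sqrt{sL/n}\,\|\delta\|_2+\sqrt K\,t_*.
$$
Absorbing the middle term and using $t_*^2\asymp\Delta^2L/n$ completes the proof. ∎

### 6.4 Proof of Theorem 4

We have $R\ge\|\beta^*\|_2^q\gtrsim\Delta^q$. Hence $L/n\lesssim\rho$, and Lemma 2 applies. Take $\varepsilon=1/10$ and $t_1=(1-\varepsilon)t_0$. Since $\vartheta\ge4/\sqrt5$, Lemma 2(d) with $x=\sqrt{2L}$ gives $d((1-\varepsilon)t_1)\lesssim t_1$. The first sum in (8) is at most $Rt_1^{-q}$. So Lemma 4 applies with $k=CR(\Delta\lambda)^{-q}$, for which $k\lambda^2\asymp\rho$.

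If the cone constraint were inactive, convexity and $\hat\tau\ge1/2$ would give
$$
2/\lambda\le2f(1/2)\le f(\hat\tau)/\hat\tau\lesssim k\lambda.
$$
This is impossible for small $\rho$. The constraint is therefore active, and $\|\delta\|_2^2+\|\delta\|_{\hat\Sigma}^2\lesssim\Delta^2\rho$. Finally, $|\hat\tau-\Delta|\le\|\delta\|_{\hat\Sigma}+\omega\Delta\lesssim\Delta\sqrt\rho$. ∎

## 7. Conclusion and Discussion

The slack in PANDA's cone constraint governs its response to tuning. It inflates the threshold when the budget $K$ is below the sparsity, and it corrects the threshold when $\lambda$ is too small. If $\lambda$ is known to exceed its critical value, $c$ should be large. If $\lambda$ may be too small, a moderate $c$ limits the loss. We have not determined the exact powers of $\log p$ below the critical value or the dependence on $M$, and we have not treated $\Delta<1$.

We close with related work. Optimizing over the scale in a Dantzig constraint is due to Gautier and Tsybakov (2011, 2013). That the Lasso is feasible for the Dantzig selector underlies the comparison in Bickel et al. (2009); inequality (5) adds that it is also feasible for the cone constraint. Lasso bounds below the universal threshold appear in Sun and Zhang (2013) and Bellec et al. (2018), and the splitting of the noise in (6) follows that line of work.

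Closest in aim is Bellec (2018), who proves a phase transition in the single tuning parameter of the Lasso for regression. See also Bertin et al. (2011) on calibrating Dantzig density estimators, and Berk et al. (2021) on parameter sensitivity in denoising. These programs have no auxiliary scale variable, so the budget $K$ does not arise in them. The case $K\asymp s$ of Theorem 3 parallels the penalized recovery of Juditsky and Nemirovski (2011), where a weight proportional to $s$ replaces a bound on the residual.

## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 1

If $\beta\in D(t)$, then $\hat\mu_d^\top b-t\|b\|_1\le\beta^\top\hat\Sigma b$ for all $b$, so $Q_t\ge-\|\beta\|_{\hat\Sigma}^2/2$. Minimizing $Q_t$ is a quadratic program, and a quadratic program that is bounded below attains its minimum.

Conversely, any minimizer satisfies $\hat\mu_d-\hat\Sigma b_t\in t\,\partial\|b_t\|_1$. Hence $b_t\in D(t)$, and for all $\beta\in D(t)$,
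$$
\|b_t\|_{\hat\Sigma}^2=\hat\mu_d^\top b_t-t\|b_t\|_1\le\beta^\top\hat\Sigma b_t\le\|\beta\|_{\hat\Sigma}\|b_t\|_{\hat\Sigma}.\qquad∎
$$

### A.2 Proof of Lemma 2

An orthogonal transformation of the samples gives $\hat\mu_d=\mu_d+\sqrt{2/n}\,Y_0$ and $\hat\Sigma=m^{-1}\sum_{i=1}^mY_iY_i^\top$, with $Y_0,\dots,Y_m$ independent $N(0,\Sigma)$. Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-m/C}$,
$$
\|v\|_{\hat\Sigma}\ge\tfrac14\|v\|_\Sigma-9\sigma\sqrt{L/m}\,\|v\|_1\quad\text{for all }v.
$$
This gives (a). Part (b) follows from Gaussian and Bernstein tail bounds and a union bound.

Let $g_i=\beta^{*\top}Y_i/\Delta$ and $V=m^{-1}\sum_{i=1}^mg_i^2$. The $g_i$ are standard normal and independent of the vectors $W_i=Y_i-g_i\mu_d/\Delta$. Then $\xi=\alpha\mu_d+\zeta$, where
$$
\alpha=1-V+\sqrt{2/n}\,g_0/\Delta,\qquad\zeta=\sqrt{2/n}\,W_0-\frac\Delta m\sum_{i=1}^mg_iW_i.
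$$
Conditionally on $g=(g_0,\dots,g_m)$,
$$
\zeta\sim N\big(0,\gamma^2(\Sigma-\mu_d\mu_d^\top/\Delta^2)\big),\qquad\gamma^2=2/n+\Delta^2V/m. \tag{13}
$$
With probability at least $1-C/p$, we have $|\alpha|\le\omega$ and $|\gamma\sigma/\nu-1|\le\omega$. Fix such a $g$. Then $\|\alpha\mu_d\|_2\lesssim\nu\sqrt L$, and each $\zeta_j$ has standard deviation at most $(1+\omega)\nu$. A union bound gives (c).

For (d), note that $d(u)$ is the Euclidean distance from $\xi$ to the cube $[-u,u]^p$. For a standard normal $G$ with density $\phi$,
$$
\mathbb E(|G|-x)_+^2=2\int_0^\infty y^2\phi(x+y)\,dy\le e^{-x^2/2}.
$$
With $u=(1+\omega)\nu x$, the distance from $\zeta$ to the cube thus has mean at most $2\nu(pe^{-x^2/2})^{1/2}$. This distance is $1$-Lipschitz in $\zeta$, and the covariance in (13) has norm at most $\gamma^2M$. By Gaussian concentration, it exceeds its mean by more than $C\nu\sqrt L$ with probability at most $1/p$. Adding $\|\alpha\mu_d\|_2$ gives (d). ∎

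### A.3 Proof of Lemma 3

For any $\beta$, write $v=\beta-\beta^*$ and $u=\|v\|_2+\sqrt k\,t$. By (8), the set $S=\{j:|\beta_j^*|\ge t\}$ satisfies $|S|\le k$ and $\|\beta^*_{S^c}\|_1\le kt$. Hence
$$
\|v\|_1\le\|\beta\|_1-\|\beta^*\|_1+2\|v_S\|_1+2\|\beta^*_{S^c}\|_1\le\|\beta\|_1-\|\beta^*\|_1+2\sqrt k\,u. \tag{14}
$$

(i) Suppose that $Q_t(\beta)\le Q_t(\beta^*)$, that is, $\frac12\|v\|_{\hat\Sigma}^2+t(\|\beta\|_1-\|\beta^*\|_1)\le\xi^\top v$. By (6), (8) and (14),
$$
\tfrac12\|v\|_{\hat\Sigma}^2+\varepsilon t\|v\|_1\le3\sqrt k\,tu. \tag{15}
$$
Lemma 2(a) then gives $u\lesssim\sqrt k\,t+(\sqrt k\,tu)^{1/2}+\sqrt{\kappa_0}\,u$, so $u\lesssim\sqrt k\,t$. This sublevel set of $Q_t$ is therefore compact, and $b_t$ exists. The two bounds follow from (15).

(ii) By (14) and (i), $\|v\|_1\lesssim kt/\varepsilon+\sqrt k\,u$. Both $\beta$ and $b_t$ lie in $D(t)$, so $\|\beta-b_t\|_{\hat\Sigma}^2\le2t\|\beta-b_t\|_1$. Together with (i), this gives $\|v\|_{\hat\Sigma}^2\lesssim kt^2/\varepsilon+\sqrt k\,tu$. By Lemma 2(a),
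$$
u\lesssim\sqrt{k/\varepsilon}\,t+(\sqrt k\,tu)^{1/2}+\sqrt{\kappa_0}\,u.
$$
Thus $u\lesssim\sqrt{k/\varepsilon}\,t$. Substituting this into the two preceding bounds proves the claim. ∎

### A.4 Proof of Lemma 4

We first show that $\hat t\ge(1-\varepsilon/2)t_0$. We may assume $\hat t<t_0$, so that $\hat\beta\in D(t_0)$. Lemmas 1 and 3(i) give
$$
1+\hat\tau\ge1+\|b_{t_0}\|_{\hat\Sigma}\ge1+\tau^*-C\sqrt k\,t_0\ge(1+\Delta)(1-C\sqrt{\kappa_0}\,\varepsilon).
$$
Multiplying by $w\ge(1-\omega)\lambda\sigma$ proves the claim.

It follows that $1+\hat\tau=\hat t/w\ge(1-\varepsilon)(1+\Delta)$. Hence $\hat\tau\ge\Delta/2$ and $\hat t\asymp\lambda\hat\tau$. Since $\|\hat\beta\|_1\le\|b_{\hat t}\|_1$, Lemma 3(ii) applies at $t=\hat t$. It gives the stated error bound, and also $\|\delta\|_1\lesssim k\lambda\hat\tau/\varepsilon$.

If the cone constraint is active, then $\hat\tau\le\tau^*+\|\delta\|_{\hat\Sigma}\le\tau^*+\hat\tau/2$. Thus $\hat\tau\lesssim\Delta$.

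If it is inactive, let $\tau'=(1-\varepsilon/2)\hat\tau$ and $t'=w(1+\tau')$, so that $(1-\varepsilon)t_0\le t'\le\hat t$. The pair $(b_{t'},\tau')$ satisfies the first constraint of (1). An initial part of the segment from $(\hat\beta,\hat\tau)$ to this pair is therefore feasible. By optimality and convexity,
$$
\|\hat\beta\|_1+f(\hat\tau)\le\|b_{t'}\|_1+f(\tau').
$$
Since $f(\tau')\le(1-\varepsilon/2)f(\hat\tau)$, we conclude that
$$
\tfrac\varepsilon2f(\hat\tau)\le\|b_{t'}-\beta^*\|_1+\|\delta\|_1\lesssim k\lambda\hat\tau/\varepsilon.\qquad∎
$$

### A.5 Proof of Lemma 5

Let $r^2=\kappa s\log(ep/s)/n$ for a small constant $\kappa>0$. We use the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10). It gives a set $U$ of $(s-1)$-sparse vectors orthogonal to $e_1$, each of norm $r$, with mutual distances $\gtrsim r$ and $\log|U|\gtrsim s\log(ep/s)$. For $u\in U$, take
$$
\mu^{(0)}=0,\qquad\mu^{(1)}=\Delta e_1,\qquad\Sigma_u^{-1}=(e_1+u)(e_1+u)^\top+I_p-e_1e_1^\top.
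$$
Then $\beta^*=\Delta(e_1+u)$. As $r$ is small, this parameter lies in $\Theta(s,\Delta)$.

For a centered observation $X$, the variables $X_1+u^\top X,X_2,\dots,X_p$ are independent standard normal. The Kullback–Leibler divergence between the samples under $u$ and $u'$ is therefore $n\|u-u'\|_2^2\le4nr^2$. The lines spanned by the vectors $e_1+u$ make mutual angles $\gtrsim r$. For $\beta\ne0$, the loss $\ell(\beta)$ is at least $M^{-2}$ times the squared sine of the angle between $\beta$ and $\beta^*$, and $\ell(0)=1$. Fano's inequality gives a worst-case expected loss $\gtrsim r^2$. ∎

### A.6 Proof of Lemma 6

Let $h=2^{-9}\min\{T,\Delta/\sqrt s\}$ and $\Sigma=I_p$, and take
$$
\beta^*=\mu_d=h_0e_1+h(e_2+\dots+e_s),\qquad h_0=\sqrt{\Delta^2-(s-1)h^2}\ge0.99\Delta.
$$
For large $C_0$ and $C_1$ we have $h\ge3\omega\Delta$.

Set $y_t=(\hat\mu_{d,1}-t)_+/\hat\Sigma_{11}$, so that $y_t\le2\Delta$. For $j\ge2$,
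$$
|\hat\mu_{d,j}-y_t\hat\Sigma_{j1}|\le h+\omega+2\omega\Delta\le2h.
$$
By the optimality conditions, $y_te_1$ minimizes $Q_t$ for every $t\ge2h$.

Write $\hat\beta=\hat\beta_1e_1+v$. The first coordinate of the sup-norm constraint gives
$$
\hat\Sigma_{11}\hat\beta_1\ge\hat\mu_{d,1}-\hat t-\omega\|v\|_1, \tag{16}
$$
and so $\|\hat\beta\|_1\ge y_{\hat t}+\|v\|_1/2$. Apply (5) with $t=\max\{\hat t,2h\}$. Since $y_t\le y_{\hat t}$, we get
$$
\|v\|_1\le2c'\{(t/w-1)^2-\hat\tau^2\}. \tag{17}
$$

**Case $\hat t\ge2h$.** Here (17) gives $v=0$, and hence $\ell(\hat\beta)\ge(s-1)h^2/\Delta^2$.

**Case $\hat t<2h$.** By the Cauchy–Schwarz inequality,
$$
\hat\tau\ge\|\hat\beta\|_{\hat\Sigma}\ge(\hat\Sigma\hat\beta)_1/\hat\Sigma_{11}^{1/2}\ge(\hat\mu_{d,1}-2h)/\hat\Sigma_{11}^{1/2}\ge\Delta/2.
$$
Thus $2h>w\hat\tau\ge\lambda\Delta/4$. This forces $\lambda\Delta<T$, so $T=s\lambda^2/c$. By (17),
$$
\|v\|_1\le16ch^2/\lambda^2=16sh^2/T\le(s-1)h/16.
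$$
In particular $\omega\|v\|_1\le sh^2/\Delta\le2^{-18}\Delta$, and (16) gives $\hat\beta_1\ge\Delta/2$.

For $a>4$, the first coordinate alone gives $\|a\hat\beta-\beta^*\|_2^2\ge\Delta^2$. For $0\le a\le4$,
$$
\|a\hat\beta-\beta^*\|_2^2\ge\sum_{j=2}^s(av_j-h)^2\ge(s-1)h^2-8h\|v\|_1\ge(s-1)h^2/2.
$$
In both cases $\ell(\hat\beta)\gtrsim sh^2/\Delta^2\asymp\min\{1,sT^2/\Delta^2\}$. ∎

### A.7 Proof of Lemma 7

Define $x>0$ by $pe^{-x^2/2}=k$. Then $1\le x\le\sqrt{2L}$, and $k\le N$ gives $\nu x\ge t_0$. Put $\varepsilon=1/L$ and $t=(1+4\varepsilon)\nu x$. From $L\le k\le\kappa_1n/L^3$ we obtain
$$
kL/n\le\kappa_1\varepsilon^2,\qquad\omega\lesssim\sqrt{\kappa_1}\,L^{-3/2}. \tag{18}
$$
By Lemma 2(d), the triple $(t,Ck,\varepsilon)$ is admissible when $\kappa_1$ is small.

**The threshold stays low.** Suppose that $\hat t>t$, and let $\tau_t=t/w-1$. By (7), $\tau_t\ge(1+2\varepsilon)\Delta$. By Lemma 3(i) and (18),
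$$
\|b_t\|_{\hat\Sigma}\le\tau^*+C\Delta\sqrt{kL/n}\le(1+2\varepsilon)\Delta.
$$
So $(b_t,\tau_t)$ is feasible in (1). Using $\tau_t\ge1$, then optimality, and then Lemma 3(i) at $t$ and Lemma 3(ii) at $\hat t$, we find
$$
\frac{c(\hat t-t)\hat t}{w^2}\le c(\hat\tau^2-\tau_t^2)\le\|b_t\|_1-\|\hat\beta\|_1\lesssim kL\hat t.
$$
By (7), $\hat t-t\lesssim kLt_*/K\le\kappa_1t_*/L^2$. Whether or not $\hat t>t$, we therefore have
$$
\hat t\le t+\nu/\sqrt L\le\nu(x+7/\sqrt L). \tag{19}
$$

**Many noise coordinates exceed it.** By (13), given $g$, the variables $\xi_2,\dots,\xi_p$ are independent $N(0,\gamma^2)$. With probability at least $1-C/p$ we have $\gamma\ge(1-\varepsilon)\nu$. In that case, the Gaussian tail lower bound and $x\le\sqrt{2L}$ give
$$
\mathbb P\big(|\xi_j|\ge\nu(x+8/\sqrt L)\mid g\big)\ge2\Phi(-x-C/\sqrt L)\gtrsim e^{-x^2/2}/\sqrt L.
$$
The number of such $j$ is conditionally binomial with mean $\gtrsim k/\sqrt L\ge\sqrt L$. By Chebyshev's inequality, with probability at least $3/4$ there is a set $J$ of such indices with $k/\sqrt L\lesssim|J|\le k$. Since $\|\hat\Sigma\delta-\xi\|_\infty\le\hat t$, (19) implies
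$$
\|(\hat\Sigma\delta)_J\|_2\ge\nu\sqrt{|J|/L}. \tag{20}
$$

**Fitting them changes the direction.** Let $Y$ be the $m\times p$ matrix with rows $Y_1,\dots,Y_m$. The constraints of (1) depend on $\beta$ only through $Y\beta$. So $\hat\beta$ minimizes $\|\beta\|_1$ subject to $Y\beta=Y\hat\beta$, and there is $z\in\mathbb R^m$ with $(Y^\top z)_j=\operatorname{sign}(\hat\beta_j)$ on the support of $\hat\beta$. Almost surely, no $m+1$ columns of $Y$ satisfy such equations for any choice of signs. Indeed, the first $m$ determine $z$, and the last is independent of them and has a density. Hence $\|\hat\beta\|_0\le m$.

For a set $S$ of columns, $\mathbb P(\|Y_S\|_{\mathrm{op}}>\sqrt m+\sqrt{|S|}+y)\le e^{-y^2/2}$. Take $y^2=2(3n+1)L$ and apply a union bound. With probability at least $1-1/p$, all principal submatrices of $\hat\Sigma$ of order at most $3n$ have norm $\lesssim L$.

Write $\hat\beta=\hat\beta_1e_1+v$, so that $\delta=\delta_1e_1+v$. Since $m+k+1\le3n$, we have $\|(\hat\Sigma v)_{J\cup\{1\}}\|_2\lesssim L\|v\|_2$. The bound $|(\hat\Sigma\delta)_1|\le\hat t+|\xi_1|\lesssim t_*$ then gives $|\delta_1|\lesssim t_*+L\|v\|_2$. As $|\hat\Sigma_{j1}|\le\omega$ for $j\in J$, (20) yields
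$$
\nu\sqrt{|J|/L}\lesssim L\|v\|_2+\omega\sqrt{|J|}\,(t_*+L\|v\|_2).
$$
By (18), $\omega\sqrt{|J|}\lesssim1$ and $\omega t_*\lesssim\sqrt{\kappa_1}\,\nu/L$, so the term containing $t_*$ can be absorbed on the left. Thus
$$
\|v\|_2^2\gtrsim|J|\nu^2/L^3\gtrsim k\Delta^2/(nL^4).
$$
Finally, $|\hat\beta_1|\lesssim\Delta+L\|v\|_2$, and therefore
$$
\ell(\hat\beta)\ge\frac{\|v\|_2^2}{\|v\|_2^2+\hat\beta_1^2}\gtrsim\min\left\{\frac{\|v\|_2^2}{\Delta^2},\frac1{L^2}\right\}\gtrsim\frac{k}{nL^4}.
$$
The events used hold together with probability at least $3/4-C/p\ge1/2$. ∎
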